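# A Poisson Staircase for Optimal Downsampling in Imbalanced Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downsampling keeps every positive of an imbalanced data set and a few of its negatives. We ask what can be achieved when the negatives may be chosen and weighted by any rule that does not look at the positives. For rare-event generalized linear models (GLMs), including logistic and probit regression, with nearly Gaussian covariates in dimension $d\to\infty$, we find the exact minimax efficiency over all such rules and all estimators. Suppose that there are $d^\beta$ positives, that the coefficient vector lies within distance $\sigma$ of a known guess, and that $d^\kappa$ negatives are kept, with $\kappa<\beta$ not an integer. Then the best efficiency relative to the full data is
$$\mathbb P\big(\mathrm{Poisson}(\sigma^2)<\lfloor\kappa\rfloor\big),$$
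for every $\sigma$ and regardless of $\beta$. Moment matching attains this value. Independent sampling has efficiency zero throughout the same range.

## 1 Introduction

In conversion prediction, fraud screening and the study of rare diseases, nearly all training examples are negative. To save storage and training time, most of them are discarded before a model is fitted. Existing theory for rare events treats negatives that are sampled independently, and it concludes that their number must at least keep pace with the number of positives [20, 21].

Chen, Blanchet, Dembczynski, Nern and Flores [5] study this trade-off for GLMs whose location parameter diverges. Their optimal downsampling rate is proportional to the event probability. They also observe that the joint likelihood of the downsample contains an integral against the full covariate distribution, and they approximate it from the retained rows.

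This suggests a question. If the retained negatives serve to evaluate integrals, they can be selected for that purpose. What is the optimal downsampling rate when we optimize over the selection rule and the estimator together?

**Contributions and Overview of Results.** Write $\mathcal E_K(s)=\mathbb P(\mathrm{Poisson}(s)<K)$.

1) We give a downsample of $O(d^K)$ weighted negatives and an explicit estimator with efficiency at least $\mathcal E_K(\sigma^2)$, however many positives there are (Theorem 1).
2) We prove that no rule and no estimator does better until the number of retained negatives reaches $d^{K+1}$ or the number of positives, up to factors $d^{o(1)}$ (Theorems 2 and 3).
3) We deduce the optimal downsampling rate for any target efficiency (Theorem 4). It can be smaller than the event probability by an arbitrarily large power of $d$.

The Poisson law comes from the Hermite expansion of a Gaussian likelihood ratio, whose squared coefficients are $\sigma^{2j}/j!$. Moments of degree $K$ give access to the first $K$ of these terms. The main work is to show that nothing else of comparable size gives access to more.

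**Related Work.** Wang [20] analyzes uniform sampling of negatives. Nonuniform independent sampling is studied in [8, 21, 22]. The efficiency bounds in [21, 22] fix an independent sampling design and range over a class of asymptotically unbiased estimators. Our bound also ranges over dependent designs.

The ingredients of our upper bound are familiar. Fitting a selection model by reweighting a sample to match auxiliary moments appears in [7, 12, 15]. Su, Wang and Wang [18] use full-data moments to improve subsampling estimators. Matching moments on a subset is Carathéodory–Tchakaloff subsampling [17]. Polynomial summaries [13] and coresets [6, 14] for GLMs aim to approximate the loss function. A polynomial approximation of fixed degree leaves an error that does not shrink with the sample size. We use an unbiased estimating equation instead, so a fixed degree costs only a constant factor in variance.

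Staircases indexed by polynomial degree are known for kernel and random feature regression [9], where they describe particular classes of predictors. Estimation from compressed remote data is studied in [1]. Our lower bound builds on the van Trees inequality [10] and on the bounds for Fisher information under communication constraints in [3, 4]. Section 4 explains what must be added to them.

**Notation.** We write $\bar F=1-F$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\gamma(\phi)=\int\phi\,d\gamma$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ is the $L^p(\gamma)$ norm. Put $A_K(s)=\sum_{0\le j<K}s^j/j!$, so that $\mathcal E_K(s)=e^{-s}A_K(s)$. Empty sums are zero. Limits are taken as $n\to\infty$ with $d=d_n\to\infty$.

## 2 Problem Setup

The data are $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$ from the scaled model of [5]:
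$$\mathbb P(Y=1\mid X=x)=\bar F(\tau_n+r_n\theta_*^Tx).$$
Here $F$ is a $C^1$ distribution function with $0<F<1$, and $\tau_n\to\infty$ and $r_n>0$ are known. Let $p_1=\mathbb P(Y=1)$. Let $n_1$ and $n_0$ count the positives and negatives, and let $\nu$ be the law of $X$ given $Y=0$. Define
$$\ell=\log(F/\bar F),\qquad \lambda(z)=\ell(\tau_n+r_nz)-\ell(\tau_n).$$
By Bayes' rule,
$$p_1\,\mathbb P(X\in dx\mid Y=1)=(1-p_1)\,e^{-\ell(\tau_n)}e^{-\lambda(\theta_*^Tx)}\,\nu(dx).\tag{1}$$
Thus the pair $(\theta_*,\nu)$ determines the law of the data. Both components are unknown. The following assumptions hold throughout.

**Assumption 1.** $\epsilon_n:=\sup_z|\lambda'(z)-1|/(1+|z|)\to0$.

**Assumption 2.** $\|\theta_*-\theta_0\|\le\sigma$, where $\sigma>0$ is fixed and $\theta_0$ is a known vector of bounded norm. Also $|d\nu/d\gamma-1|\le\delta_n$, where $\delta_n\to0$ and $\delta_n=d^{-o(1)}$.

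**Assumption 3.** $m:=n\bar F(\tau_n)=d^{\beta+o(1)}$ for a fixed $\beta>1$, and $\log n=d^{o(1)}$.

Section 6 checks Assumption 1 for logistic and probit regression. The vector $\theta_0$ may be zero, or it may be a pilot estimate from other data. One may take $\delta_n=1/\log d$. The expected number of positives $np_1$ is of order $m$.

A *downsampler of size $k$* is any rule, possibly randomized, that reads the covariates $X_1^-,\dots,X_{n_0}^-$ of the negatives and returns weights $W\in\{0,1,\dots,n\}^{n_0}$ with at most $k$ nonzero entries. Its output is
$$S=\big(n_0,\;W,\;(X_i^-)_{i:W_i>0}\big).$$
The rule may use $\theta_0$, but it does not see the positives. Otherwise it could begin by fitting the model, which is the computation that downsampling is meant to avoid.

An estimator is any function of $S$ and the covariates of all the positives. We study the minimax risk
$$R_n(k)=\inf_{\text{downsampler},\ \hat\theta}\ \sup_{\theta_*,\nu}\ \frac{np_1}{d}\,\mathbb E\|\hat\theta-\theta_*\|^2,$$
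with the supremum taken over Assumption 2. We will see that the full-data risk $R_n(n)$ tends to $1$. Hence $1/R_n(k)$ is the efficiency of optimal downsampling.

## 3 Proposed Estimator

We first center the problem at $\theta_0$. Put $u=x+\theta_0$, $b=\theta-\theta_0$ and $\varrho(z)=\lambda(z)-z$. Define
$$w(x)=e^{-\theta_0^Tx-\|\theta_0\|^2/2},\qquad f(u)=\frac{d\nu}{d\gamma}(x),\qquad \Lambda_b(u)=b^Tu+\varrho(\theta^Tx).$$
Completing the square gives
$$e^{-\lambda(\theta^Tx)}\nu(dx)=e^{\|\theta_0\|^2/2+b^T\theta_0}\,e^{-\Lambda_b(u)}f(u)\,\gamma(du).\tag{2}$$
So the shifted positives $U_1,\dots,U_{n_1}$ have density $e^{-\Lambda_{b_*}}f/Z$ with respect to $\gamma$, where $Z=\gamma(e^{-\Lambda_{b_*}}f)$. The negatives are used to estimate
$$\mu(\phi):=\mathbb E_\nu[w(X)\phi(X+\theta_0)]=\gamma(\phi f).$$

**The downsample.** Fix $K\ge1$ and split the negatives into two halves $I_1,I_2$. By Carathéodory's theorem, each half carries nonnegative weights $W_i^0$ that sum to $|I_l|$, have at most $\binom{d+K}{K}+1$ nonzero entries, and satisfy
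$$\sum_{i\in I_l}(W_i^0-1)\,w(X_i^-)\phi(X_i^-+\theta_0)=0$$
for every polynomial $\phi$ of degree at most $K$. Such weights can be found by linear programming. Round each $W_i^0$ to an adjacent integer $W_i$, independently and without bias. Set
$$\hat\mu_l(\phi)=|I_l|^{-1}\sum_{i\in I_l}W_i\,w(X_i^-)\phi(X_i^-+\theta_0).$$
We call this *moment matching of degree $K$*. For comparison, *uniform sampling of size $k$* keeps $\min(\lfloor k/2\rfloor,|I_l|)$ rows of each half and takes $\hat\mu_l(\phi)$ to be the plain average of $w\phi$ over them.

**Proposition 1 (Accuracy of the retained moments).** *Conditionally on labels with $n_0\ge n/2$, every scalar or vector polynomial $\phi$ of degree at most $K$ satisfies*
$$\mathbb E\|\hat\mu_l(\phi)-\mu(\phi)\|^2\le C\|\phi\|_4^2/N.$$
*Here $N=n$ for moment matching, and $N=\min(k,n)$ for uniform sampling of size $k\ge2$.*

**The estimating function.** Let
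$$\Psi(u;b,\phi,\hat\mu)=\{\hat\mu(1)\phi(u)-\hat\mu(\phi)\}\,e^{\Lambda_b(u)}.$$
Then $\mathbb E\Psi(U_1;b_*,\phi,\mu)=0$ for any integrable $\phi$, whatever $\nu$ is.

To choose $\phi$, define Hermite polynomials by $\sum_jH_j(z;s)y^j/j!=e^{yz-sy^2/2}$. With $s=\|b\|^2$, put
$$P_s(z)=\sum_{0\le j<K}\frac{(-1)^j}{j!}H_j(z-s;s),\qquad \phi_b(u)=\frac{u\,P_s(b^Tu)-A_{K-2}(s)\,bb^Tu}{A_K(s)}.$$
The map $\phi_b$ is a polynomial of degree at most $K$.

**The estimator.** Let $\Pi$ be the projection onto $\{\|b\|\le\sigma\}$, and set
$$\omega=\epsilon_n+\delta_n+(m/N)^{1/4}+(d/m)^{1/4}+d^{-1/2},\qquad n'=\lceil\omega n_1\rceil,\qquad c_0=4e^{\sigma^2/2}.$$
The first stage starts from $b_1=0$ and uses the identity map $\mathrm{id}(u)=u$:
$$b_{i+1}=\Pi\Big(b_i-\frac{c_0}{i}\Psi(U_i;b_i,\mathrm{id},\hat\mu_1)\Big),\qquad i=1,\dots,n'.\tag{3}$$
The second stage corrects $\bar b=b_{n'+1}$ once, using the remaining positives:
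$$\hat\theta=\theta_0+\Pi\Big(\bar b-\frac{e^{\|\bar b\|^2/2}}{n_1-n'}\sum_{i>n'}\Psi(U_i;\bar b,\phi_{\bar b},\hat\mu_2)\Big).\tag{4}$$
If $n_1\le n'$ or $n_0<2$, set $\hat\theta=\theta_0$.

## 4 Asymptotic Minimax Efficiency

**Theorem 1 (Efficiency of moment matching).** *Fix $K\ge1$. With moment matching of degree $K$, the estimator (4) satisfies*
$$\limsup_n\ \sup_{\theta_*,\nu}\ \frac{np_1}{d}\,\mathbb E\|\hat\theta-\theta_*\|^2\le\frac1{\mathcal E_K(\sigma^2)}.$$
*The same bound holds with uniform sampling of size $k$ if $k/m\to\infty$.*

**Theorem 2 (Lower bound for all downsamplers).** *Let $K\ge0$ be an integer and let $0\le\kappa<\min(K+1,\beta)$. If $k\le d^{\kappa+o(1)}$, then*
$$\liminf_nR_n(k)\ge\frac1{\mathcal E_K(\sigma^2)},$$
*where $1/0=\infty$. This remains true if the downsampler appends an arbitrary message of $d^{\kappa+o(1)}$ bits. For every sequence $k$, $\liminf_nR_n(k)\ge1$.*

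Together these give the main result.

**Theorem 3 (Poisson staircase).** *We have $R_n(n)\to1$. If $k=d^{\kappa+o(1)}$ with $\kappa>0$, then*
$$\frac1{R_n(k)}\longrightarrow\begin{cases}\mathbb P\big(\mathrm{Poisson}(\sigma^2)<\lfloor\kappa\rfloor\big),&\kappa<\beta,\ \kappa\notin\mathbb N,\\ 1,&\kappa>\beta.\end{cases}$$

The gain requires dependence between the selections.

**Proposition 2 (Independent sampling).** *Suppose that each negative is kept independently with probability $\alpha_n(X_i^-)$, for a known function $\alpha_n$ with $n\gamma(\alpha_n)\le d^{\kappa+o(1)}$ and $\kappa<\beta$. Then the normalized worst-case risk of every estimator tends to infinity.*

This covers uniform sampling, as well as nonuniform probabilities computed from the pilot $\theta_0$, such as those of [21].

**Why the Classical Information Bound Is Not Enough.** The inequalities of [3, 4] bound the trace of the Fisher information in a message by its length times the sub-Gaussian variance of the score. For a message computed from the negatives, that variance is of order $n_0$. The scale relevant to us is $m$, which may be polynomially smaller. In addition, the estimator can use the positives to decode the message, and their law depends on $\theta_*$.

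We address both points by applying such an inequality to a posterior score, whose scale is $m$. The posterior is computed from one Poisson process that contains the positives for many values of $\theta_*$ at once. A single information budget is then shared among all these values.

## 5 Efficiency with a Budget Constraint

Following [11], the criterion of [5] multiplies the estimation error by the number of training rows. Its analogue here is $v_n(k)$, defined like $R_n(k)$ but with $np_1+k$ in place of $np_1$. By Theorem 2, no scheme has a limiting cost below $1$.

**Theorem 4 (Optimal downsampling rate).**

*(a) Fix a target efficiency $\eta\in(0,1)$, and let $K_\eta=\min\{K:\mathcal E_K(\sigma^2)\ge\eta\}$. Then*
$$\inf\Big\{\kappa>0:\ \limsup_nR_n(\lceil d^\kappa\rceil)\le1/\eta\Big\}=\min(K_\eta,\beta).$$

*(b) Over all sequences $k\le d^\kappa$ with $\kappa<\beta$, the smallest limiting value of $v_n(k)$ is $1/\mathcal E_{\lceil\beta\rceil-1}(\sigma^2)$. Moment matching of degree $\lceil\beta\rceil-1$ attains it.*

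On the polynomial scale in $d$, the optimal downsampling rate $k/n$ is therefore
$$\alpha^*=\min\big\{d^{K_\eta}/n,\ \bar F(\tau_n)\big\}.$$
The second term is the order recommended in [5]. The first is smaller as soon as the number of positives exceeds $d^{K_\eta}$. From then on, more data require no more negatives.

## 6 Application to Logistic and Probit Regression

**Proposition 3 (Links).** *Assumption 1 holds for the logistic distribution with $r_n=1$, and for the standard normal distribution with $r_n=1/\tau_n$.*

The two models therefore have the same staircase. The table gives its heights $\mathcal E_K(\sigma^2)$ for $K<\beta$.

| Negatives kept | $\sigma^2=0.25$ | $\sigma^2=1$ | $\sigma^2=2$ | $\sigma^2=4$ |
|---|---|---|---|---|
| $O(d)$ | 0.779 | 0.368 | 0.135 | 0.018 |
| $O(d^2)$ | 0.974 | 0.736 | 0.406 | 0.092 |
| $O(d^3)$ | 0.998 | 0.920 | 0.677 | 0.238 |
| $O(d^4)$ | 1.000 | 0.981 | 0.857 | 0.433 |

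For logistic regression with $\theta_0=0$ and $K=1$, the estimating equation is, up to rounding,
$$\sum_{i}(X_i^+-\bar X^-)\,e^{\theta^TX_i^+}=0,$$
where the sum runs over the positives and $\bar X^-$ is a mean of negatives. It mirrors the limit of Owen [16], in which the rare class enters only through its mean. Here the common class does, and the efficiency is $e^{-\sigma^2}$. When $\beta\ge2$, no choice of $d^{1.99}$ negatives improves on this single vector.

## 7 Discussion

When the negatives can be chosen, the number to keep is governed by the dimension and by the uncertainty about the coefficients. Constructing the downsample requires reading all the negatives, so the savings are in storage and in later training.

The exact constants are proved for nearly Gaussian negatives and for links satisfying Assumption 1. The Pareto links of [5] are not covered. We also leave open the shape of the transitions within factors $d^{o(1)}$ of the jumps.

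---

# Supplementary Material

## A Additional Lemmas and Proofs for the Proposed Estimator

For a function $G$ of $u$, write $G=O_*(a)$ if, for each $p<\infty$, we have $\|G\|_p\le C_pa$ for all large $n$, uniformly over the parameters. By Hölder's inequality, such bounds can be multiplied. Constants may depend on $\sigma$, $K$ and $\sup_n\|\theta_0\|$.

**Lemma 1.** *Let $\|b\|,\|b_*\|\le\sigma$ and $\Delta=b-b_*$. Then:*

*(i) $e^{\pm\Lambda_b}=e^{\pm b^Tu}+O_*(\epsilon_n)=O_*(1)$.*

*(ii) $f\,(e^{\Lambda_b-\Lambda_{b_*}}-1)=e^{\Delta^Tu}-1+O_*((\epsilon_n+\delta_n)\|\Delta\|)$, and $e^{\Delta^Tu}-1=\Delta^Tu+O_*(\|\Delta\|^2)$.*

*(iii) $Z=e^{\|b_*\|^2/2}+O(\epsilon_n+\delta_n)$, and $np_1\asymp m$.*

*Proof.* Assumption 1 and $\lambda(0)=0$ give
$$|\varrho(z)|\le\epsilon_n(1+z^2),\qquad|\varrho(z)-\varrho(z')|\le\epsilon_n(1+|z|+|z'|)\,|z-z'|.$$
When $u\sim\gamma$, the variable $\theta^Tx$ is Gaussian with bounded mean and variance, and $\Delta^Tx=O_*(\|\Delta\|)$. Since $\epsilon_n\to0$, it follows that
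$$\varrho(\theta^Tx)=O_*(\epsilon_n),\qquad e^{|\varrho(\theta^Tx)|}=O_*(1),\qquad\varrho(\theta^Tx)-\varrho(\theta_*^Tx)=O_*(\epsilon_n\|\Delta\|).$$
Parts (i) and (ii) now follow from $|e^y-1|\le|y|e^{|y|}$, $|e^y-1-y|\le y^2e^{|y|}$ and $|f-1|\le\delta_n$. Part (iii) follows from (i), (1) and (2). ∎

**Lemma 2.** *Let $z\sim N(0,s)$. For every polynomial $r$ of degree less than $K$,*
$$\mathbb E[e^{z-s/2}P_s(z)r(z)]=\mathbb E\,r(z).\tag{5}$$
*Moreover, $\mathbb EP_s(z)=\mathbb E[e^{z-s/2}P_s(z)^2]=A_K(s)$. For $K\ge1$, $s=\|b\|^2\le\sigma^2$ and unit vectors $v$,*
$$\gamma(\phi_bu^T)=I,\qquad v^T\phi_b=O_*(1),\qquad\frac{\|\phi_b\|^2}{d}=\frac{P_s(b^Tu)^2}{A_K(s)^2}+O_*(d^{-1/2}).\tag{6}$$

*Proof.* The generating function gives
$$\mathbb EH_j(z-s;s)=(-s)^j,\qquad\mathbb E[e^{z-s/2}H_i(z-s;s)H_j(z-s;s)]=j!\,s^j\,\mathbf 1\{i=j\}.$$
So both sides of (5) equal $(-s)^j$ when $r=H_j(\cdot-s;s)$ with $j<K$. These polynomials form a basis. The first identity also gives $\mathbb EP_s=A_K(s)$, and (5) with $r=P_s$ gives the weighted second moment.

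Since $H_j'=jH_{j-1}$, we have $\mathbb EP_s''=A_{K-2}(s)$. Gaussian integration by parts then yields
$$\gamma\big(uu^TP_s(b^Tu)\big)=A_K(s)I+A_{K-2}(s)\,bb^T,$$
which is the first part of (6). The other parts follow from $P_s(b^Tu)=O_*(1)$ and $\|u\|^2/d=1+O_*(d^{-1/2})$. ∎

*Proof of Proposition 1.* By Cauchy–Schwarz,
$$\mathbb E_\nu\|w(X)\phi(X+\theta_0)\|^2=\gamma\big(w(\cdot-\theta_0)\|\phi\|^2f\big)\le C\|\phi\|_4^2.$$
Dividing by the number of terms bounds the mean square error of a plain average. Under moment matching, $\hat\mu_l(\phi)$ differs from the plain average over $I_l$ only through the rounding errors. Given the negatives, these are independent, centered and at most $1$ in size. They add at most $C\|\phi\|_4^2/|I_l|$ to the mean square error. ∎

## B Proofs for Asymptotic Analysis

### B.1 Proof of Theorem 1

In both cases of the theorem, $\omega\to0$. The squared error is at most $4\sigma^2$, so events of probability $o(d/m)$ can be discarded. By Chebyshev's inequality we may condition on labels with $|n_1-np_1|\le d^{-1/4}np_1$. The positives and the two halves of the negatives are then independent samples.

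**Step 1: the mean of $\Psi$.** Let $\phi$ be $\mathrm{id}$ or $\phi_b$. Fix $\hat\mu$ with
$$D:=|\hat\mu(1)-\mu(1)|+\|\hat\mu(\phi)-\mu(\phi)\|\le\omega.$$
We have
$$Z\,\mathbb E\Psi(U_1;b,\phi,\hat\mu)=\hat\mu(1)\mu(\phi)-\hat\mu(\phi)\mu(1)+\gamma\Big(\{\hat\mu(1)\phi-\hat\mu(\phi)\}\,f\,(e^{\Lambda_b-\Lambda_{b_*}}-1)\Big).$$
Testing against unit vectors gives $\|\mu(\phi)\|\le C$ and $\|\mu(\phi)-\gamma(\phi)\|\le C\delta_n$. So the first two terms together have norm $O(D)$. Also, for unit $v$,
$$v^T\{\hat\mu(1)\phi-\hat\mu(\phi)\}=v^T\{\phi-\gamma(\phi)\}+O_*(\omega).$$
Lemma 1(ii) now gives, with the error measured in Euclidean norm,
$$Z\,\mathbb E\Psi=\gamma\big(\{\phi-\gamma(\phi)\}(e^{\Delta^Tu}-1)\big)+O(D+\omega\|\Delta\|).\tag{7}$$

Let $D_1$ be the value of $D$ for $(\mathrm{id},\hat\mu_1)$, and $D_2$ its value for $(\phi_{\bar b},\hat\mu_2)$. Since $\bar b$ is independent of $\hat\mu_2$, Proposition 1 gives
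$$\mathbb ED_l^2\le Cd/N\le C\omega^4d/m,\qquad l=1,2.$$
Hence $\mathbb P(D_l>\omega)=o(d/m)$, and we discard these events.

**Step 2: the first stage.** Condition on $\hat\mu_1$ with $D_1\le\omega$. For $\phi=\mathrm{id}$, the main term in (7) is $\Delta e^{\|\Delta\|^2/2}$. For large $n$ we have $1/2\le Z\le2e^{\sigma^2/2}$, and therefore
$$c_0\,\Delta^T\mathbb E\Psi\ge\|\Delta\|^2-CD_1^2.$$
Lemma 1(i) gives $\mathbb E\|\Psi\|^4\le Cd^2$. For any vectors $\Delta$ and $g$,
$$\|\Delta-g\|^4\le\|\Delta\|^4-4\|\Delta\|^2\Delta^Tg+8\|\Delta\|^2\|g\|^2+3\|g\|^4.$$
The projection in (3) does not increase the distance to $b_*$. So $a_i=\mathbb E[\|b_i-b_*\|^4\mid\hat\mu_1]$ satisfies
$$a_{i+1}\le\Big(1-\frac4i\Big)a_i+\frac Ci\Big(D_1^2+\frac di\Big)\sqrt{a_i}+\frac{Cd^2}{i^4}\le\Big(1-\frac3i\Big)a_i+\frac{C'}i\Big(D_1^4+\frac{d^2}{i^2}\Big).$$
We have $a_3\le16\sigma^4$ and $(i-2)/i^3\le(i+1)^{-2}$. Induction from $i=3$ gives $a_i\le C(D_1^4+d^2/i^2)$.

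From now on let $\Delta=\bar b-b_*$. Recall that $n'\ge c\,\omega m$ and $d/m\le\omega^4$. With expectations restricted to $\{D_1\le\omega\}$, we obtain
$$\mathbb E\|\Delta\|^2\le\frac{Cd}{\omega m}=o(1),\qquad\mathbb E\|\Delta\|^4\le\frac{C\omega^2d}{m}.\tag{8}$$

**Step 3: the correction.** Condition on $\bar b$ and $\hat\mu_2$ with $D_2\le\omega$, and put $s=\|\bar b\|^2$. By (6) and Lemma 1, the main term in (7) is $\Delta+O(\|\Delta\|^2)$, and $e^{s/2}/Z=1+O(\omega+\|\Delta\|)$. Thus the argument of $\Pi$ in (4) has conditional bias
$$O(D_2+\omega\|\Delta\|+\|\Delta\|^2).$$
By (8) and the bound on $\mathbb ED_2^2$, the mean square of this bias is $o(d/m)$.

For the variance, Lemma 1 gives $e^{2\Lambda_{\bar b}-\Lambda_{b_*}}f=e^{\bar b^Tu}+O_*(\omega+\|\Delta\|)$. By Lemma 2,
$$\frac{\mathbb E\|\Psi\|^2}{d}=\frac{\mathbb E[e^{z-s/2}P_s(z)^2]}{A_K(s)^2}+O(\omega+\|\Delta\|)=\frac1{A_K(s)}+O(\omega+\|\Delta\|).$$
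So the trace of the conditional covariance of the correction is at most
$$\frac d{n_1-n'}\Big\{\frac1{\mathcal E_K(s)}+O(\omega+\|\Delta\|)\Big\}.$$
The function $\mathcal E_K$ is decreasing, $s\le\sigma^2$, and $n_1-n'=(1+o(1))np_1$. Taking expectations and using (8) completes the proof. ∎

### B.2 Proof of Theorem 2

Fix $s\in(0,\sigma^2)$, $M\ge1$, and any sequence of downsamplers and estimators. Write $\delta=\delta_n$. Constants may depend on $s$ and $M$, except that $C_0$ does not depend on $M$.

**Step 1: the prior.** The problem is rotation invariant, so we may take $\theta_0$ along the first axis. Write $u=(u',u'')$, where $u'$ has $d_1=\lceil d/\log d\rceil$ coordinates and $u''$ has $d_2=d-d_1$. Note that $x''=u''$.

Choose $\kappa'\in(\max(\kappa,1),\beta)$ and put $J=\lceil d^{\kappa'-1}\rceil$. There are unit vectors $v_1,\dots,v_J\in\mathbb R^{d_1}$ with first coordinate zero and
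$$|v_j^Tv_l|\le d^{-1/2+o(1)}\qquad(j\ne l).$$
Indeed, normalized random sign vectors have this property, by Hoeffding's inequality and a union bound. Define
$$q(z)=1-e^{z-s/2}P_s(z),\qquad z_j=\sqrt s\,v_j^Tu',\qquad\psi_{ja}(u)=u_a''\,q(z_j),$$
for $j\le J$ and $a\le d_2$. If $K=0$, then $q=1$. By Lemma 2, under $z\sim N(0,s)$ the function $q$ is orthogonal to polynomials of degree less than $K$, and
$$\mathbb E[(1-q(z))^2e^{-z-s/2}]=\mathcal E_K(s).\tag{9}$$

Let $\mathbf e=(\mathbf e_1,\dots,\mathbf e_L)^T$ be an orthonormal basis in $L^2(\gamma)$ for the span of the $\psi_{ja}$. Then $L\le2d^{\kappa'}$. Write $\psi_{ja}=c_{ja}^T\mathbf e$ and $\mathbf C=\sum_{j,a}c_{ja}c_{ja}^T$. Lemma 3(a) in Section B.4 gives
$$|c_{ja}^Tc_{la'}|\le C\,\mathbf 1\{a=a'\}\,|v_j^Tv_l|^K.$$
Summing the squares yields
$$\frac{\|\mathbf C\|_F^2}{(Jd_2)^2}\le d^{o(1)}\big(d^{-\kappa'}+d^{-K-1}\big).\tag{10}$$

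Put $h=\mathbf e\,\mathbf 1\{\|\mathbf e\|^2\le m\}$. For $\xi\in\mathbb R^L$, define
$$f_\xi(u)=1+\delta\sin\big(\xi^Th(u)/\delta\big),\qquad\nu_\xi(dx)=f_\xi(x+\theta_0)\,\gamma(dx).$$
The map $h$ is odd in $u''$. Hence $\nu_\xi$ is a probability measure, and it satisfies Assumption 2.

Draw the following independently:

- $j$ uniformly from $\{1,\dots,J\}$;
- $\xi\sim N(0,M^2I_L/m)$;
- $t_1,\dots,t_{d_2}$, each with density proportional to $\cos^2(\pi\sqrt m\,t_a/(2M))$ on $[-M/\sqrt m,M/\sqrt m]$.

The parameters are $\nu=\nu_\xi$ and $\theta=\theta_0+b$ with $b=(\sqrt s\,v_j,t)$. They are admissible for large $n$, since $\|t\|^2\le M^2d/m\to0$.

**Step 2: reduction to a Poisson experiment.** It suffices to bound the error in estimating $t$. After the estimate is clipped to the support of $t$, the normalized loss is bounded by a constant. We may therefore change the joint law by $o(1)$ in total variation.

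The downsampler sees $n_0$, so we first remove the dependence of $n_0$ on the parameters. Since $b\perp\theta_0$, equations (1) and (2) give
$$\frac{p_1}{1-p_1}=e^{-\ell(\tau_n)+\|\theta_0\|^2/2}(Z_0+Z_1),\qquad Z_0=\gamma(e^{-\Lambda_b}),\quad Z_1=\gamma\big(e^{-\Lambda_b}(f_\xi-1)\big).$$
By (2) and Assumption 1, $Z_0$ is a uniformly Lipschitz function of $\|\theta\|=(\|\theta_0\|^2+s+\|t\|^2)^{1/2}$. Hence
$$\operatorname{Var}Z_0\le C\operatorname{Var}\|t\|^2=O(d/m^2).$$

The term $Z_1$ is odd in $\xi$. Let $b^0=(\sqrt s\,v_j,0)$. Parity in $u''$ gives
$$\nabla_\xi Z_1=\gamma\big((e^{-\Lambda_b}-e^{-\Lambda_{b^0}})\cos(\xi^Th/\delta)\,h\big).$$
By Bessel's inequality and Lemma 1, this vector has norm at most $C\|t\|$. Lemma 3(b) then gives $\mathbb EZ_1^2=O(d/m^2)$.

Define $\bar p$ by replacing $Z_0+Z_1$ with $\mathbb EZ_0$ in the odds above. Then $p_1/\bar p\to1$ uniformly, and $\mathbb E(p_1/\bar p-1)^2=O(d/m^2)$. Consequently
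$$\mathbb E\,\mathrm{KL}\big(\mathrm{Bin}(n,p_1)\,\|\,\mathrm{Bin}(n,\bar p)\big)\le\mathbb E\frac{n(p_1-\bar p)^2}{\bar p(1-\bar p)}=O(d/m)\to0.$$
By Pinsker's inequality, we may draw $n_1\sim\mathrm{Bin}(n,\bar p)$ independently of the parameters. The law of $S$ then depends only on $\xi$. Call it $Q_\xi$.

Next put
$$m_+=(1+1/M)\,n\bar p,\qquad g_j=m_+e^{-s/2}e^{-\Lambda_b}.$$
Let $\Phi_j$ be a Poisson process with intensity $g_jf_\xi\,d\gamma$, independent of $S$ given the parameters. Its mean size is $(1+o(1))m_+$, so it has at least $n_1$ points with probability tending to one. On that event, $n_1$ of its points chosen at random have the law of the positives.

The original estimator can thus be simulated from $(\Phi_j,S)$. By convexity, the extra randomization can be averaged out. So its normalized worst-case risk is at least
$$(1-o(1))\,n\bar p\,\mathcal R-o(1),\qquad\mathcal R=\frac1{Jd_2}\sum_{j,a}\mathbb E(\hat t_{ja}-t_a)^2,\tag{11}$$
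for some bounded functions $\hat t_{ja}$ of $(\Phi_j,S)$.

**Step 3: one experiment for all $j$.** Let $g_*=\max_jg_j$, which depends on $t$ but not on $\xi$. Given $(t,\xi)$, let $\Phi_*$ be a Poisson process on $\{(u,y):0\le y\le g_*(u)\}$ with intensity $f_\xi(u)\gamma(du)\,dy$, independent of $S$. Realize $\Phi_j$ as the $u$-coordinates of the points with $y\le g_j(u)$. Since $Q_\xi$ does not depend on $j$, each $(t,\xi,\Phi_j,S)$ has the correct law.

Write $\tilde\Phi$ for a process minus its intensity. The joint density of $(t,\xi,\Phi_j)$ has the following scores in $t_a$ and in $\xi$:
$$T_{ja}=T_a^{\rm prior}-\int u_a''\,\lambda'(\theta^Tx)\,d\tilde\Phi_j,\qquad\zeta_j=-\frac{m\xi}{M^2}+\int\nabla_\xi\log f_\xi\,d\tilde\Phi_j.$$
Here $T_a^{\rm prior}$ is the score of the prior on $t_a$, whose variance is $\pi^2m/M^2$. Define $\zeta_*$ like $\zeta_j$ with $\Phi_*$ in place of $\Phi_j$, and put
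$$\Gamma=\mathbb E[\zeta_*\mid t,\Phi_*,S],\qquad\Sigma=\mathbb E\,\Gamma\Gamma^T.$$

The joint density is $C^1$ in $t_a$ and vanishes at the endpoints, and its score is square integrable. Integration by parts therefore gives $\mathbb E[(\hat t_{ja}-t_a)T_{ja}]=1$.

The difference $\zeta_*-\zeta_j$ is a compensated sum over the region $y>g_j(u)$. It has mean zero given $(t,\xi,\Phi_j,S)$. Since $\hat t_{ja}-t_a$ is a function of $(t,\Phi_j,S)$, and hence of $(t,\Phi_*,S)$, we get
$$\mathbb E[(\hat t_{ja}-t_a)\zeta_j]=\mathbb E[(\hat t_{ja}-t_a)\zeta_*]=\mathbb E[(\hat t_{ja}-t_a)\Gamma].$$
Therefore
$$1=\mathbb E\big[(\hat t_{ja}-t_a)(T_{ja}+c_{ja}^T\zeta_j)\big]-\mathbb E\big[(\hat t_{ja}-t_a)\,c_{ja}^T\Gamma\big].$$
Averaging over $(j,a)$ and applying Cauchy–Schwarz gives
$$1\le\sqrt{\mathcal R}\,\big(\sqrt{\mathcal J_1}+\sqrt{\mathcal J_2}\big),\tag{12}$$
where
$$\mathcal J_1=\frac1{Jd_2}\sum_{j,a}\mathbb E(T_{ja}+c_{ja}^T\zeta_j)^2,\qquad\mathcal J_2=\frac{\operatorname{tr}(\Sigma\mathbf C)}{Jd_2}.$$

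**Step 4: the main term $\mathcal J_1$.** The variable $T_{ja}+c_{ja}^T\zeta_j$ is a sum of three uncorrelated terms. Two are prior scores, with total variance $(\pi^2+\mathbb Eq(z)^2)\,m/M^2$. The third is the integral against $\tilde\Phi_j$ of
$$-u_a''\{\lambda'(\theta^Tx)-\chi\,q(z_j)\},\qquad\text{where }\ \chi=\frac{\cos(\xi^Th/\delta)}{f_\xi}\,\mathbf 1\{\|\mathbf e\|^2\le m\}.$$
For large $n$ we have $|\chi|\le2$. Moreover,
$$\gamma(\|\mathbf e\|^2>m)\le\frac Lm\to0,\qquad\mathbb E\,\gamma\big((\xi^Th/\delta)^2\big)\le\frac{M^2L}{m\delta^2}\to0.$$
So $\chi\to1$ in every $L^p$ under the product of $\gamma$ and the prior. We also have $\lambda'(\theta^Tx)=1+O_*(\epsilon_n)$ and $e^{-\Lambda_b}f_\xi=e^{-z_j}+O_*(\epsilon_n+\delta+\|t\|)$.

The variance of a compensated Poisson integral is the integral of the squared integrand against the intensity. Hölder's inequality and (9) therefore give
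$$\mathcal J_1\le m_+\{\mathcal E_K(s)+o(1)\}+C_0\,n\bar p/M^2.\tag{13}$$

**Step 5: the term $\mathcal J_2$.** Given $(t,\Phi_*)$, the density of $\xi$ is proportional to $e^{-V(\xi)}$, where
$$V(\xi)=\frac{m\|\xi\|^2}{2M^2}-\sum_{\Phi_*}\log f_\xi+\gamma(g_*f_\xi),\qquad\zeta_*=-\nabla V.$$
Differentiating twice shows that, when $\delta\le1/2$, we have $\nabla^2V\preceq\mathsf H\,I$ for all $\xi$, with
$$\mathsf H=m+\frac4\delta\Big\|\sum_{\Phi_*}hh^T\Big\|+\frac1\delta\big\|\gamma(g_*hh^T)\big\|.$$
The quantity $\mathsf H$ depends only on $(t,\Phi_*)$.

We first bound its mean. Lemma 1(i) gives $\gamma((g_*/m)^p)\le C_pJ$. Also $\gamma(hh^T)\preceq I$ and $\|h\|^2\le m$. Splitting according to whether $g_*\le md^\varepsilon$ yields
$$\|\gamma(g_*hh^T)\|\le md^\varepsilon+C_pm^2Jd^{-\varepsilon(p-1)}.$$
For each $\varepsilon>0$, the second term tends to zero if $p$ is large enough. So the left side is at most $md^{o(1)}$. Now apply Lemma 3(c) conditionally on the number of points of $\Phi_*$, and average over that number. Uniformly in $(t,\xi)$, this gives
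$$\mathbb E[\mathsf H\mid t,\xi]\le md^{o(1)}.\tag{14}$$

Next we use the known fact that an upper bound on the Hessian makes the score sub-Gaussian (see [2]). Indeed,
$$V(\xi+v)\le V(\xi)-v^T\zeta_*+\mathsf H\|v\|^2/2.$$
Since $\int e^{-V(\xi+v)}d\xi$ does not depend on $v$, it follows that
$$\mathbb E[e^{v^T\zeta_*}\mid t,\Phi_*]\le e^{\mathsf H\|v\|^2/2}\qquad\text{for all }v.\tag{15}$$
In particular, $\mathbb E[\zeta_*\zeta_*^T\mid t,\Phi_*]\preceq\mathsf H\,I$. Jensen's inequality and (14) give
$$\|\Sigma\|\le md^{o(1)}.$$

Let $\mathcal D$ be the Kullback–Leibler divergence of the law of $\xi$ given $(t,\Phi_*,S)$ from its law given $(t,\Phi_*)$. Lemma 3(d) and (15) give $v^T\Gamma\le\mathcal D+\mathsf H\|v\|^2/2$ for all $v$. Taking $v=\Gamma/\mathsf H$ yields $\|\Gamma\|^2\le2\mathsf H\mathcal D$.

The quantity $\mathbb E[\mathcal D\mid t,\Phi_*]$ is the mutual information between $\xi$ and $S$ under their conditional law given $(t,\Phi_*)$. Under that law, $S$ given $\xi$ still has distribution $Q_\xi$. So for any fixed distribution $Q$,
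$$\mathbb E[\mathcal D\mid t,\Phi_*]\le\mathbb E[\mathrm{KL}(Q_\xi\|Q)\mid t,\Phi_*].$$
Put $\mathcal I=\mathbb E\,\mathrm{KL}(Q_\xi\|Q)$. By (14),
$$\operatorname{tr}\Sigma\le2\,\mathbb E[\mathsf H\,\mathrm{KL}(Q_\xi\|Q)]\le md^{o(1)}\,\mathcal I.$$
Finally, $\operatorname{tr}(\Sigma\mathbf C)^2\le\|\Sigma\|_F^2\|\mathbf C\|_F^2\le\|\Sigma\|\,\operatorname{tr}\Sigma\,\|\mathbf C\|_F^2$. With (10), this gives
$$(\mathcal J_2/m)^2\le d^{o(1)}\,\mathcal I\,\big(d^{-\kappa'}+d^{-K-1}\big).\tag{16}$$

**Step 6: the information in a downsample.** There are at most $(n+1)(n^2+1)^k$ possible pairs $(n_0,W)$. Fix one with $k'\le k$ nonzero weights. The probability that this pair is returned and that the retained rows fall in a set $A$ is at most
$$\nu_\xi^{\otimes k'}(A)\le2^k\gamma^{\otimes k'}(A).$$
Let $Q$ choose a pair uniformly and then draw the rows from $\gamma$. Then
$$\mathcal I\le\log(n+1)+k\log(2n^2+2)\le d^{\kappa+o(1)}.$$
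An appended message of $B$ bits multiplies the count by $2^B$, and so adds $B\log2$.

Since $\kappa<\min(\kappa',K+1)$, inequality (16) gives $\mathcal J_2=o(m)$. Combining (11), (12) and (13),
$$\liminf_nR_n(k)\ge\big\{(1+1/M)\,\mathcal E_K(s)+C_0/M^2\big\}^{-1}.$$
Let $M\to\infty$ and then $s\uparrow\sigma^2$.

For the last assertion of the theorem, fix $\xi=0$. Step 2 applies with $Z_1=0$, whatever $k$ is. The calculation of Step 4 gives $\mathbb ET_{ja}^2\le(1+o(1))m_++\pi^2m/M^2$. Apply Cauchy–Schwarz to $\mathbb E[(\hat t_{ja}-t_a)T_{ja}]=1$, and let $M\to\infty$. ∎

### B.3 Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Let $\kappa<\beta$ be a non-integer and put $K=\lfloor\kappa\rfloor$. Theorem 2 gives the lower bound on $R_n(k)$, which settles the case $K=0$. If $K\ge1$, then $k\ge2\binom{d+K}K+2$ for large $n$, and Theorem 1 gives the matching upper bound.

If $\kappa>\beta$ or $k=n$, apply Theorem 1 with uniform sampling and let $K\to\infty$. This gives $\limsup R_n(k)\le1$. The last assertion of Theorem 2 gives the reverse inequality. ∎

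*Proof of Proposition 2.* Steps 1–5 of Section B.2 apply to any summary of the negatives. Use them with $K=0$, so that we may take $\mathbf e=u''$. Let $Q=Q_0$.

For large $n$ we have $\gamma(\alpha_n)\le1/2$. Regard $f_\xi$ as a function of $x$. One negative is either recorded or dropped, and the $\chi^2$ divergence of this outcome from its law at $\xi=0$ is
$$\gamma\big(\alpha_n(f_\xi-1)^2\big)+\frac{\gamma(\alpha_n(f_\xi-1))^2}{1-\gamma(\alpha_n)}\le2\gamma\big(\alpha_n(f_\xi-1)^2\big).$$
The prior mean of $(f_\xi-1)^2$ is at most $M^2\|x\|^2/m$. Use $\mathrm{KL}\le\chi^2$, sum over the negatives, and split the integral at $\|x\|^2=4d$. This gives
$$\mathcal I\le\frac{2M^2n}{m}\big\{4d\,\gamma(\alpha_n)+Ce^{-cd}\big\}\le d^{1+\kappa-\beta+o(1)}+o(1).$$
By (16), $\mathcal J_2=o(m)$. Since $\mathcal E_0=0$, the limiting risk is at least $M^2/C_0$ for every $M$. ∎

### B.4 Technical Lemmas

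**Lemma 3 (Standard facts).**

*(a) (Mehler's formula.) Let $z,z'$ be jointly Gaussian and standard, with correlation $\rho$. If $G$ has orthonormal Hermite coefficients $\hat G_i$, then $\mathbb E[G(z)G(z')]=\sum_i\hat G_i^2\rho^i$.*

*(b) (Gaussian Poincaré inequality.) If $\xi\sim N(0,aI)$ and $G$ is $C^1$, then $\operatorname{Var}G(\xi)\le a\,\mathbb E\|\nabla G(\xi)\|^2$.*

*(c) (Matrix Chernoff bound [19, Theorem 5.1.1].) Independent positive semidefinite $L\times L$ matrices $B_i$ with $\|B_i\|\le a$ satisfy*
$$\mathbb E\Big\|\sum_iB_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EB_i\Big\|+a\log L.$$

*(d) (Donsker–Varadhan inequality.) For probability measures $P',P$ and a $P'$-integrable function $G$,*
$$\mathbb E_{P'}G\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^G.$$

## C Proofs for Efficiency with a Budget Constraint

*Proof of Theorem 4.* (a) If $\kappa>K_\eta$, Theorem 1 reaches the target. If $\kappa>\beta$, Theorem 3 does. If $\kappa<\min(K_\eta,\beta)$, Theorem 2 with $K=K_\eta-1$ bounds the efficiency by $\mathcal E_{K_\eta-1}(\sigma^2)<\eta$.

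(b) For these sequences $k=o(m)$, so $v_n(k)/R_n(k)\to1$. The integer $K=\lceil\beta\rceil-1$ satisfies $1\le K<\beta\le K+1$. Theorem 2 gives the lower bound, and Theorem 1 attains it with $O(d^K)$ rows. ∎

## D Proofs for Application to Logistic and Probit Regression

*Proof of Proposition 3.* For the logistic distribution, $\ell(y)=y$, so $\epsilon_n=0$.

For the normal distribution, $\ell'=F'/(F\bar F)$ is even and continuous. The Mills ratio expansion gives $\ell'(y)-|y|\to0$ as $|y|\to\infty$, so this difference is bounded. Hence
$$|\lambda'(z)-1|=\big|\tau_n^{-1}\ell'(\tau_n+z/\tau_n)-1\big|\le C/\tau_n+|z|/\tau_n^2.\qquad∎$$
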